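# The price of the largest sparse eigenvalue when tuning the Lasso with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giraud, Huet and Verzelen bound the prediction loss of the Lasso and of the group-Lasso tuned by LinSelect, a selection rule that does not use the noise variance. Their bounds contain a factor $\phi_*$, the largest sparse eigenvalue of the design. We determine how far this factor can be reduced for Gaussian noise, normalized columns and groups of equal size, under a sparsity condition of the same form as theirs. For the risk of the Lasso, it can be replaced by $\sqrt{\log p\,\log(1+\phi_*^2/\log p)}$ in the bound for sparse vectors, and by $\log p\,\log(1+\phi_*/\log p)$ in the oracle inequality. We give the analogues for groups. We then build designs on which both factors are attained up to constants, when the sparsity and $\phi_*$ are large enough but small compared with the sample size and the number of groups. We also show that the maximal risk can be infinite when the sparsity condition fails by a constant factor. Finally, for large groups and moderate $\phi_*$, we give a design on which every criterion that depends only on the support and, increasingly, on the residual sum of squares loses the whole factor $\phi_*$.

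## 1. Introduction

We consider the regression model
$$Y=\mathbf X\beta_0+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $\sigma^2$ is unknown and $\mathbf X$ is a fixed $n\times p$ matrix with columns of norm one. The $p=MT$ covariates form $M\ge3$ groups of size $T$. We write $\mathbf X_j$ and $\beta^j$ for the blocks of group $j$, $\mathbf X_K$ for the blocks indexed by $K$, and $\|\beta\|_{2,1}=\sum_j\|\beta^j\|$. The group-Lasso is
$$\widehat\beta_\lambda\in\operatorname{argmin}_\beta\ \|Y-\mathbf X\beta\|^2+2\lambda\|\beta\|_{2,1},\qquad\lambda>0,$$
and the Lasso is the case $T=1$. If there are several minimizers, we take the one whose vector of group norms is lexicographically smallest.

We set $f=\mathbf X\beta_0$ and $\widehat f_\lambda=\mathbf X\widehat\beta_\lambda$, and we call $\widehat K_\lambda$ the set of active (non-zero) groups. The value $\lambda=0$ stands for the least-squares fit. The problem is to choose $\lambda$ from the data so that the risk $\mathcal R=\mathbb E\|\widehat f_{\widehat\lambda}-f\|^2$ is small.

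### 1.1. The selection rule

LinSelect is due to Baraud, Giraud and Huet [3]. We study the version proposed for these estimators by Giraud, Huet and Verzelen [12]. Set
$$D=T+\log M,\qquad N=\Big\lfloor\frac n{3\log M}\wedge\frac{n-2}{2T}\Big\rfloor .$$
Let $\mathbb S$ be the collection of spaces $\operatorname{range}(\mathbf X_K)$ with $1\le|K|\le N$. For $S\in\mathbb S$, let $|S|$ be the least number of groups generating $S$, and let $\Delta(S)=\log\big[|S|\binom M{|S|}\big]$.

The subcollection $\widehat{\mathbb S}$ consists of the spaces $\operatorname{range}(\mathbf X_{\widehat K_\lambda})$, $\lambda>0$, that belong to $\mathbb S$. LinSelect minimizes over $\lambda\ge0$ and $S\in\widehat{\mathbb S}$ the criterion
$$\|Y-\Pi_S\widehat f_\lambda\|^2+\tfrac12\|\widehat f_\lambda-\Pi_S\widehat f_\lambda\|^2+1.1\operatorname{pen}_\Delta(S)\,\widehat\sigma_S^2,\qquad\widehat\sigma_S^2=\frac{\|Y-\Pi_SY\|^2}{n-\dim S}.\tag{1}$$
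Here $\Pi_S$ is the orthogonal projector onto $S$. The penalty solves
$$\mathbb E\Big(U-\frac{\operatorname{pen}_\Delta(S)}{n-\dim S}\,V\Big)_+=e^{-\Delta(S)},\tag{2}$$
where $U,V$ are independent $\chi^2$ variables with $\dim S+1$ and $n-\dim S-1$ degrees of freedom.

### 1.2. The question

Three features of the design matter. The first two are
$$\phi_*=\max_{|K|\le N}\|\mathbf X_K\|_{\rm op}^2,\qquad\psi_*=\max_j\|\mathbf X_j\|_{\rm op}^2\in[1,T\wedge\phi_*].$$
We have $\psi_*=1$ for the Lasso and for orthonormalized groups. The third is the compatibility constant. If $K$ is the set of non-zero groups of $\beta\neq0$, we put
$$\kappa(K)=\inf_{z\ne0,\ \|z_{K^c}\|_{2,1}\le3\|z_K\|_{2,1}}\frac{|K|^{1/2}\|\mathbf Xz\|}{\|z_K\|_{2,1}},\qquad s(\beta)=\frac{|K|}{\kappa^2(K)}.$$
Taking one column with a random sign in each group of $K$ shows that $\kappa(K)\le1$.

As in [12, 13], $\kappa_G[\xi,k]$ denotes the infimum of $\|\mathbf Xz\|/\|z_K\|$ over $|K|\le k$ and non-zero $z$ with $\|z_{K^c}\|_{2,1}\le\xi\|z_K\|_{2,1}$. Thus $\kappa(K)\ge\kappa_G[5,|K|]$.

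Up to the numerical constants and the variant of $\kappa$ that is used, the sparsity condition of [12] is
$$\beta_0\ne0\quad\text{and}\quad32\,\phi_*\,s(\beta_0)<N.\tag{H}$$
Under this condition, Propositions 5.1 and 4.3 of [12] respectively bound the loss of LinSelect, with high probability, by
$$C\phi_*\,s(\beta_0)D\sigma^2\qquad\text{and, for }T=1,\qquad C\inf_{\beta\ne0}\big\{\|\mathbf X(\beta-\beta_0)\|^2+\phi_*\,s(\beta)D\sigma^2\big\}.$$
When $\sigma$ is known and $\psi_*=1$, such bounds hold without $\phi_*$. We ask whether this factor belongs to the procedure or only to its analysis. We find that it is necessary at first and then saturates, at a different level in each of the two bounds.

### 1.3. Earlier work

The factor $\phi_*$ enters through the size of $\widehat K_\lambda$. Bounds proportional to an upper eigenvalue are given by Zhang and Huang [17], Bickel, Ritov and Tsybakov [7] and Belloni and Chernozhukov [6], and for groups by Lounici et al. [13]. For the Lasso, Stein's formula gives a bound of order $s(\beta_0)\log p$ without any upper eigenvalue; see Bellec and Zhang [5]. This already suggests a ceiling of $\log p$ for the first factor when $T=1$. These results concern a single value of $\lambda$, whereas a lower bound for a tuning rule must control the whole path.

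Lower bounds for the Lasso itself appear in [4, 10, 16]. They exploit a small compatibility constant or a small $\lambda$. Proposition 1 of [3] is an optimality statement for the general LinSelect inequality, but it does not evaluate the cost of restricting $\mathbb S$ to $\widehat{\mathbb S}$.

Our designs strongly violate the irrepresentable condition of Zhao and Yu [18]. Early false discoveries for Gaussian random designs are studied in [15]. Our upper bounds borrow from Ball [1] and Nazarov [14] the idea of moving Gaussian mass along the normals of a convex set.

### 1.4. Organization of the paper

Section 2 gives the improved risk bounds and Section 3 the lower bounds. Section 4 describes the designs. Proofs are in the appendices. The letters $c,C$ denote positive numerical constants that may change between occurrences. We have not tried to optimize them.

## 2. Improved risk bounds

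For $x,y>0$ let $G(x,y)=y\sqrt{\log(1+x^2/y^2)}$. Given $\phi\ge\psi\ge1$, set
$$L=T+\psi\log M,\qquad\Gamma_1=G\big(\phi,\sqrt{\psi L}\big),\qquad\Gamma_2=\psi D\log\Big(1+\frac\phi{\psi D}\Big).$$
Both $\Gamma_1$ and $\Gamma_2$ are at most $\phi$. In this section they are evaluated at $(\phi,\psi)=(\phi_*,\psi_*)$.

**Proposition 2.1.** *Under* (H)*, the risk of LinSelect satisfies*
$$\mathcal R\le C\,\Gamma_1\,s(\beta_0)D\sigma^2,\tag{3}$$
$$\mathcal R\le C\inf_{\beta\ne0}\big\{\|\mathbf X(\beta-\beta_0)\|^2+\Gamma_2\,s(\beta)D\sigma^2\big\}.\tag{4}$$

These bounds are in expectation, whereas those quoted from [12] are in probability. The orders of the two factors are as follows.

| Setting | $\Gamma_1$ | $\Gamma_2$ |
|---|---|---|
| Lasso | $\sqrt{\log p\,\log(1+\phi_*^2/\log p)}$ | $\log p\,\log(1+\phi_*/\log p)$ |
| Orthonormal groups | $\sqrt{D\log(1+\phi_*^2/D)}$ | $D\log(1+\phi_*/D)$ |
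| Worst value of $\psi_*$ | $T\sqrt{\log M\,\log(1+\phi_*^2/(T^2\log M))}$ | $TD\log(1+\phi_*/(TD))$ |

For the Lasso, the original factor can be a power of $p$, while $\Gamma_1\le C\log p$ and $\Gamma_2\le C\log^2p$. The main ingredient is the next bound.

**Proposition 2.2.** *Let $\lambda\ge16\sigma\sqrt L$ and $\beta\ne0$, and put $s_\lambda=s(\beta)+\|\mathbf X(\beta-\beta_0)\|^2/\lambda^2$. If $32\phi_*s_\lambda<N$, then*
$$\mathbb E|\widehat K_\lambda|\le C\,s_\lambda\,G\big(\phi_*,\lambda\sqrt{\psi_*}/\sigma\big).$$

Letting $\sigma\to0$ recovers the classical order $\phi_*s_\lambda$. The gain comes from the noise, which makes very small non-zero coefficients unlikely.

## 3. Limits of the procedure

In this section $k$ is an integer, $\kappa\in(0,1]$ and $s=k/\kappa^2$.

### 3.1. Both factors are attained

**Proposition 3.1.** *For suitable numerical constants $c,C$, assume that*
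$$k\ge C,\qquad1\le\psi\le\tfrac{T+1}2,\qquad\phi\ge C\psi,\qquad s\phi\le c\,(N\wedge\sqrt M).$$
*Then there is a design with $\psi_*=\psi$, $\phi_*\le\phi$ and $\kappa_G[5,k]\ge\kappa/5$ on which LinSelect behaves as follows, for every $\sigma>0$.*

*(a) For some $\beta_0$ with $k$ non-zero groups,* (H) *holds and, with probability at least $1/2$,*
$$\|\widehat f_{\widehat\lambda}-f\|^2\ge c\,\Gamma_1\,sD\sigma^2 .$$

*(b) Let $R\ge1$ satisfy $CR\le(\phi/\psi)\wedge D$. There are a vector $\beta_0$ and a vector $\beta$ with $k$ non-zero groups such that, with probability at least $1/2$,*
$$\|\widehat f_{\widehat\lambda}-f\|^2\ge R\,\|\mathbf X(\beta-\beta_0)\|^2+\frac cR\,\Gamma_2\,sD\sigma^2 .$$
*This $\beta_0$ satisfies* (H) *if $N>128\,s\phi^2/\kappa^2$.*

In this range, which allows $p$ to be much larger than $n$, the bound (3) is therefore sharp in all its parameters. Part (b) shows that $\Gamma_2$ cannot be replaced in (4) by a factor of smaller order, whatever fixed constant multiplies the bias.

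For instance, take $T=1$, $\kappa=1$ and $\phi=p^{1/4}$. The risk of Lasso-LinSelect is then of order $k\sigma^2\log^2p$. On the same design, the Lasso with $\lambda=16\sigma\sqrt D$ has loss at most $Ck\sigma^2\log p$ with high probability.

**Where the loss comes from.** The proof uses only one property of the candidate estimators, namely that zero is among them. The lower bound thus persists if $f$ itself is added to the candidates while $\widehat{\mathbb S}$ is unchanged. Conversely, with the intractable choice $\widehat{\mathbb S}=\mathbb S$, inequality (A.1) and Lemma A.1 give $\mathcal R\le Cs(\beta_0)L\sigma^2$. The loss is caused by using only the supports met along the path.

### 3.2. The sparsity condition cannot be relaxed

One might hope to replace $\phi_*$ by $\Gamma_1$ in (H) as well. This is impossible for a bound in expectation.

**Proposition 3.2.** *Assume that $k\ge C$, $s\le cN$ and $M\ge k+N+1$. There is a design with orthonormal groups, $\kappa_G[5,k]\ge\kappa/5$ and $\phi_*s\le CN$ such that, for each $\sigma>0$, the risk of LinSelect is unbounded over the vectors $\beta_0$ with $k$ non-zero groups.*

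The proof uses an event of very small probability. It does not exclude high-probability bounds beyond (H).

### 3.3. Would another penalty help?

Call a *support criterion* any rule that minimizes $\Psi(\|Y-\widehat f_\lambda\|^2,\widehat K_\lambda)$ over $\lambda\ge0$, where $\Psi$ is real-valued and strictly increasing in its first argument. The function $\Psi$ may depend on $\mathbf X$ and $\sigma$. This class contains AIC, BIC and their variants when they count non-zero coefficients.

**Proposition 3.3.** *Assume that $k\ge C$, $\phi\ge C$ and $\phi^2\log(s\phi)\le cT$. There is an integer $M\le2s\phi$ with the following property. For every $n>MT$ there is a design with orthonormal groups and with the spectrum of $\mathbf X^\top\mathbf X$ in $[\kappa^2/2,\phi]$. On this design, for each $\sigma>0$ and some $\beta_0$ with $k$ non-zero groups, every support criterion has loss at least $c\,\phi\,sD\sigma^2$ with probability at least $1/2$.*

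The number of groups is prescribed here, unlike in Proposition 3.1.

## 4. The designs

We take $\sigma=1$ from now on, which is legitimate by scaling. Let $m\ge1$ be an integer and put
$$\eta=\frac1{40},\qquad\rho=\frac4{\eta\sqrt s},\qquad\gamma=\frac{1-\kappa^2}{k-1},\qquad\omega=\frac{T-\psi}{T-1}\in[\tfrac12,1].$$
We assume $k$ large enough that $\rho^2\le1/2$. When $T=1$, the blocks with $T-1$ columns below are absent.

**Relevant groups.** For $i$ in a set $K_0$ of size $k$, let $\mathbf X_i=[x_i,E_i]$, where the unit vectors $x_i$ have pairwise inner products $-\gamma$. Their Gram matrix has eigenvalues $\kappa^2$ and $1+\gamma$. The vector $u=\sum_ix_i/(\kappa\sqrt k)$ has norm one, and $\langle x_i,u\rangle=s^{-1/2}$.

**Decoys.** For $j$ in a set $J$ of size $m$, let $\mathbf X_j=[x_j,\sqrt\omega E_j]$, with
$$x_j=\sqrt{\psi-\rho^2}\,z_j+\rho v,\qquad v=\eta u+\sqrt{1-\eta^2}\,w .$$
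The vectors $w$, $z_j$ and the $T-1$ columns of each $E_i$, $E_j$ form an orthonormal family, orthogonal to the $x_i$. The relevant groups and the decoys form the *core*.

**Background.** Each remaining group is $\mathbf X_j=[\sqrt\psi\,V_j',\sqrt\omega\,V_j'']$, where $V_j'$ and $V_j''$ have $1$ and $T-1$ orthonormal columns. The two families lie in two subspaces of dimension $\lfloor n/8\rfloor$, orthogonal to each other and to all the vectors above. For a numerical constant $c_0$, they satisfy
$$\text{the singular values of }V_K'\text{ and }V_K''\text{ lie in }[\tfrac12,2]\text{ whenever }|K|\le\ell_0:=\lfloor c_0N\rfloor.\tag{5}$$

Each $\mathbf X_j^\top\mathbf X_j$ has trace $T$. By the Schur–Horn theorem, a rotation within each group makes all the columns unit vectors. This changes neither the fits, nor the active groups, nor the design parameters, so we work with the unrotated matrix.

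**Lemma 4.1.** *The Gram matrix of the core has its spectrum in $[\kappa^2/2,\,4\psi+2\rho^2m]$. If $s\le cN$, $k+m\le M$ and $(k+m)T+1\le3n/4$, a background satisfying* (5) *exists. In that case $\psi_*=\psi$, $\phi_*\le C\psi+2\rho^2m$ and $\kappa_G[5,k]\ge\kappa/5$.*

**The signal.** For $A>0$ and $\theta\ge0$ we take
$$f=A\sqrt s\,u+\theta\sum_{j\in J}x_j .\tag{6}$$
The first term is $(A/\kappa^2)\sum_{i\in K_0}x_i$. Its inner product is $A$ with each $x_i$ and $4A$ with each decoy vector $x_j$. The decoys must therefore absorb a certain total coefficient before a relevant group can enter. Only the noise distinguishes them, so many of them have to share this total.

**Proposition 4.2.** *Make the assumptions of Proposition 3.1, and let $m=\lfloor\phi/(4\rho^2)\rfloor$ and $A\ge200\sqrt L$. For a numerical constant $c_*$, the number*
$$q=c_*\,s\,G\Big(\phi,\sqrt\psi\big(\sqrt L+m\theta/s\big)\Big)$$
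*is at most $m/8$. With probability at least $3/4$, every $\lambda>0$ for which $\widehat K_\lambda$ meets $K_0$ satisfies $|\widehat K_\lambda|>q$.*

## Appendix A. Proofs of the upper bounds

### A.1. Preliminaries

In this appendix $(\phi,\psi)=(\phi_*,\psi_*)$. Throughout the proofs we use Gaussian concentration, Gaussian isoperimetry and Sudakov's inequality in their standard forms [8].

**LinSelect.** Every $S\in\mathbb S$ has $1\le\dim S\le n/2-1$, $\Delta(S)\le2n/3$ and $\dim S\vee\Delta(S)\le2|S|D$. Moreover $\sum_Se^{-\Delta(S)}\le1+\log M\le D$. Proposition C.1 of [12], a variant of Theorem 1 of [3], therefore gives
$$\mathcal R\le C\,\mathbb E\inf_{\lambda,\ S\in\widehat{\mathbb S}}\big\{\|\widehat f_\lambda-f\|^2+\|\widehat f_\lambda-\Pi_S\widehat f_\lambda\|^2+|S|D\big\}.\tag{A.1}$$
By Lemma D.3 of [12] and Proposition 4 of [2],
$$2\Delta(S)+\dim S-C\le\operatorname{pen}_\Delta(S)\le C|S|D.\tag{A.2}$$

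**Optimality conditions.** The residual $r=Y-\widehat f_\lambda$ is the projection of $Y$ onto $\{z:\max_j\|\mathbf X_j^\top z\|\le\lambda\}$. It is a monotone and 1-Lipschitz function of $Y$. With $t_j=\|\widehat\beta_\lambda^j\|$, the minimizers are characterized by
$$\|\mathbf X_j^\top r\|\le\lambda,\qquad\lambda\widehat\beta_\lambda^j=t_j\mathbf X_j^\top r\qquad\text{for all }j.\tag{A.3}$$

Almost surely, the groups maximizing $\|\mathbf X_j^\top Y\|$ share the same matrix $\mathbf X_j\mathbf X_j^\top$, hence the same range. Only they can be active when $\lambda$ is just below this maximum. So $\widehat{\mathbb S}$ almost surely contains a space $S_1$ with $|S_1|=1$.

**Noise level.** Let $\nu=\max_j\|\mathbf X_j^\top\varepsilon\|$. Each of these norms is $\sqrt\psi$-Lipschitz with mean at most $\sqrt T$, and $L/\psi\ge1+\log M$. Hence
$$\mathbb P(\nu>4\sqrt L)\le\tfrac12M^{-3},\qquad\mathbb E\nu^2\le CL.\tag{A.4}$$

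**The function $G$.** It is homogeneous of degree one and nondecreasing in each argument, and $0.8(x\wedge y)\le G(x,y)\le x$. We have
$$\Gamma_1\ge\tfrac12\big(\phi\wedge\psi\sqrt{\log M}\big),\qquad\Gamma_2\ge\tfrac12(\phi\wedge\psi D),\qquad\Gamma_2\le G\big(\phi,\sqrt{\psi D\Gamma_2}\big)\le\sqrt2\,\Gamma_2.\tag{A.5}$$
The last two inequalities follow from $x\le x^2/\log(1+x)\le x(1+x)$ at $x=\phi/(\psi D)$. Note also that $D\le L\le\psi D$.

### A.2. Two lemmas

The first lemma is the classical argument of [7, 13].

**Lemma A.1.** *Let $K$ be the set of non-zero groups of $\beta\ne0$. If $\lambda\ge4\nu$, then*
$$\|\widehat f_\lambda-f\|^2+\frac\lambda2\sum_{j\notin K}t_j\le2\lambda^2s_\lambda .$$
*If also $32\phi s_\lambda<N$, at most $32\phi s_\lambda$ groups satisfy $\|\mathbf X_j^\top r\|\ge\lambda/2$.*

*Proof.* Put $\delta=\widehat\beta_\lambda-\beta$. By (A.3), $\langle r,\mathbf X\delta\rangle\ge\lambda(\|\delta_{K^c}\|_{2,1}-\|\delta_K\|_{2,1})$. Since $r=\varepsilon-(\widehat f_\lambda-f)$, this gives
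$$\langle\widehat f_\lambda-f,\mathbf X\delta\rangle\le\tfrac54\lambda\|\delta_K\|_{2,1}-\tfrac34\lambda\|\delta_{K^c}\|_{2,1}.$$
By polarization,
$$\|\widehat f_\lambda-f\|^2+\tfrac\lambda2\|\delta_{K^c}\|_{2,1}\le\|\mathbf X\beta-f\|^2+\big[\tfrac52\lambda\|\delta_K\|_{2,1}-\lambda\|\delta_{K^c}\|_{2,1}-\|\mathbf X\delta\|^2\big].$$
If the bracket is positive, $\delta$ lies in the cone defining $\kappa(K)$. Then $\|\delta_K\|_{2,1}\le\sqrt{s(\beta)}\|\mathbf X\delta\|$, and the bracket is at most $\frac{25}{16}\lambda^2s(\beta)$. This proves the first claim.

Let $I$ be a set of at most $N$ groups with $\|\mathbf X_j^\top r\|\ge\lambda/2$. Then
$$|I|\lambda^2/16\le\|\mathbf X_I^\top(\widehat f_\lambda-f)\|^2\le2\phi\lambda^2s_\lambda,$$
so $|I|\le32\phi s_\lambda<N$. The second claim follows. ∎

**Lemma A.2.** *Let $\lambda\ge\sqrt T$ and $\pi=\mathbb P(j\in\widehat K_\lambda)>0$. Then*
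$$\mathbb P\Big(t_j>\frac1{2\sqrt{\psi\log(e/\pi)}}\Big)\ge e^{-2}\pi .$$

*Proof.* View $r$ and $t$ as functions of the data $y$. Set $\mathcal B=\{y:t_j(y)>0\}$ and
$$F(y)=\frac{\mathbf X_j\mathbf X_j^\top r(y)}{\lambda\sqrt\psi}.$$

*Moving along $F$.* By (A.3), the norm vectors of the minimizers at $y$ are the vectors $t\ge0$ that are supported on $\{l:\|\mathbf X_l^\top r\|=\lambda\}$ and solve
$$\sum_lt_l\mathbf X_l\mathbf X_l^\top r=\lambda(y-r).$$
Let $y\in\mathcal B$ and $a>0$. Adding $a/\sqrt\psi$ to $t_j(y)$ gives a solution at $y+aF(y)$ with the same residual and the same support. The feasible directions of the two polytopes at these two points coincide, so lexicographic minimality is preserved. Thus $\mathrm{id}+aF$ maps $\mathcal B$ into $\{t_j>a/\sqrt\psi\}$.

*Change of variables.* We have $\|F\|\le1$, and $F$ is $(\sqrt\psi/\lambda)$-Lipschitz. Almost everywhere, its Jacobian has Frobenius norm at most $\sqrt T/\lambda\le1$, and $\operatorname{div}F\ge0$ because $r$ is monotone.

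Let $a_0=\lambda/(2\sqrt\psi)\ge1/2$ and $|a|\le a_0$. The map $\mathrm{id}+aF$ is a bi-Lipschitz bijection of $\mathbb R^n$. The logarithmic series gives $\log\det(I+a\nabla F)\ge a\operatorname{div}F-a^2$. With $\xi=\langle\varepsilon,F(Y)\rangle-\operatorname{div}F(Y)$, we obtain for every Borel set $\mathcal A$
$$\mathbb P\big(Y\in(\mathrm{id}+aF)\mathcal A\big)\ge\mathbb E\big[\mathbf 1_{Y\in\mathcal A}\,e^{-a\xi-3a^2/2}\big].\tag{A.6}$$

*The variable $\xi$.* Taking $\mathcal A=\mathbb R^n$ gives $\mathbb Ee^{a\xi}\le e^{3a^2/2}$ for $0<a\le a_0$. For $a>a_0$, we use $\xi\le\|\mathbf X_j^\top\varepsilon\|/\sqrt\psi$. This is a 1-Lipschitz function with mean at most $\sqrt{T/\psi}\le2a$. Hence $\mathbb Ee^{a\xi}\le e^{5a^2/2}$ for all $a>0$. Jensen's inequality then yields
$$\mathbb E[\xi\mid Y\in\mathcal B]\le\sqrt{10\log(1/\pi)}.$$

Finally, apply (A.6) to $\mathcal B$ with $a=1/(2\sqrt{\log(e/\pi)})$. By Jensen's inequality, its right-hand side is at least $\pi\exp(-\sqrt{10}/2-3/8)\ge e^{-2}\pi$. ∎

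### A.3. Proof of Proposition 2.2

Let $\Omega$ be the event where $\nu\le\lambda/4$ and each $\|\mathbf X_j^\top r\|$ is within $\lambda/4$ of its mean. These norms are $\sqrt\psi$-Lipschitz in $Y$, so concentration and (A.4) give $\mathbb P(\Omega^c)\le M^{-3}$.

Consider the deterministic set $\mathcal C=\{j:\mathbb E\|\mathbf X_j^\top r\|\ge3\lambda/4\}$. On $\Omega$,
$$\widehat K_\lambda\subset\mathcal C\subset\{j:\|\mathbf X_j^\top r\|\ge\lambda/2\}.$$
By Lemma A.1, $|\mathcal C|\le32\phi s_\lambda$. With $\pi_j=\mathbb P(j\in\widehat K_\lambda)$, we also have $\mathbb E|\widehat K_\lambda|\le1+\sum_{j\in\mathcal C}\pi_j$. This proves the result when $\phi\le y:=\lambda\sqrt\psi$.

Otherwise, put $\tau=1/(2\sqrt{\psi\log(e\phi/y)})$. The groups of $K$ contribute at most $|K|\le s_\lambda$. Those of $\mathcal C$ with $\pi_j<y/\phi$ contribute at most $32s_\lambda y$. By Lemmas A.2 and A.1, the others contribute at most
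$$e^2\sum_{j\notin K}\mathbb P(t_j>\tau)\le e^2\Big(\frac{4\lambda s_\lambda}\tau+1\Big)\le Cs_\lambda\,y\sqrt{\log(e\phi/y)}\le Cs_\lambda G(\phi,y).\qquad∎$$

### A.4. Proof of Proposition 2.1

Fix $\lambda\ge16\sqrt L$ and $\beta\ne0$. We claim that
$$\mathcal R\le Cs_\lambda\big[\lambda^2+D\,G(\phi,\lambda\sqrt\psi)\big].\tag{A.7}$$
We may assume $s_\lambda\le s(\beta_0)$, since otherwise $\beta=\beta_0$ gives a better bound.

Let $\lambda'=\lambda\vee4\nu$. By Lemma A.1 and (H), $|\widehat K_{\lambda'}|<N$ and $\|\widehat f_{\lambda'}-f\|^2\le2\lambda'^2s_\lambda$. In (A.1), choose $\lambda'$ and the span of its active groups, or $S_1$ if there are none. Since $\mathbb E\lambda'^2\le C\lambda^2$ and $\mathbb E|\widehat K_{\lambda'}|\le\mathbb E|\widehat K_\lambda|+1$, Proposition 2.2 gives (A.7).

By (A.5), $L\le2D\Gamma_1$ and $L\le2D\Gamma_2$. The choice $\lambda=16\sqrt L$, $\beta=\beta_0$ gives (3). The choice $\lambda^2=512D\Gamma_2$ gives $DG(\phi,\lambda\sqrt\psi)\le\lambda^2$, and hence (4). ∎

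## Appendix B. Analysis of the designs

### B.1. Proof of Lemma 4.1

**The core.** For $a\in\mathbb R^k$ and $a'\in\mathbb R^m$,
$$\Big\|\sum_ia_ix_i+\sum_ja'_jx_j\Big\|^2=\Big\|\sum_ia_ix_i+\rho v\sum_ja_j'\Big\|^2+(\psi-\rho^2)\|a'\|^2 .$$
The projection of $v$ onto the span of the $x_i$ has norm $\eta$. The first term on the right therefore lies between $(1-\eta^2)\kappa^2\|a\|^2$ and $4\|a\|^2+2\rho^2m\|a'\|^2$. The remaining core columns are orthogonal, with squared norms in $[1/2,1]$. This gives the bounds on the spectrum.

**The background.** Let $d\in\{1,T-1\}$ and $n'=\lfloor n/8\rfloor$. Draw blocks of size $n'\times d$ with independent $\mathcal N(0,1/n')$ entries. By [11, Theorem II.13], any given union of at most $\ell_0$ blocks has singular values within $\sqrt{\ell_0d/n'}+1/6$ of one, except with probability $2e^{-n'/72}$.

Since $\ell_0D\le c_0n$, a union bound over at most $M^{\ell_0}$ sets gives, for small $c_0$, a realization where all these singular values lie in $[2/3,4/3]$. Multiplying each block by the inverse square root of its Gram matrix gives (5). Splitting $N$ groups into sets of size $\ell_0$ then gives the bound on $\phi_*$.

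**The restricted eigenvalue.** Let $|K|\le k$ and $\|z_{K^c}\|_{2,1}\le5\|z_K\|_{2,1}$. Write $z^{\rm c}$ and $z^{\rm b}$ for the core and background parts of $z$, and $V_j=[V_j',V_j'']$. Sort the background groups outside $K$ by decreasing norm, and cut them into sets of size $\ell=\lfloor\ell_0/2\rfloor$. As in [7], applying (5) to $K$ together with the first set, and then to each other set, gives
$$\|Vz^{\rm b}\|\ge\tfrac12\|z_K^{\rm b}\|-2\ell^{-1/2}\|z_{K^c}\|_{2,1}\ge\tfrac12\|z_K^{\rm b}\|-10\sqrt{k/\ell}\,\|z_K\|.$$
We have $2\|\mathbf Xz\|^2\ge\kappa^2\|z_K^{\rm c}\|^2+\|Vz^{\rm b}\|^2$, and $k/\ell\le\kappa^2/2500$ when $s\le cN$. Hence $\sqrt2\|\mathbf Xz\|\ge0.3\,\kappa\|z_K\|$. ∎

### B.2. The optimality conditions on the core

Let $\mathbf e$ be the first basis vector of $\mathbb R^T$. Call a set *axial* if it is closed, convex and invariant under the orthogonal maps fixing $\mathbf e$. The vectors $\varepsilon_j=[z_j,E_j]^\top\varepsilon$, $j\in J$, are independent $\mathcal N(0,I_T)$. For the signal (6) and a given $\lambda>0$, put
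$$b=\sum_{j\in J}(\widehat\beta^j_1-\theta),\qquad\bar r=\frac1k\sum_{i\in K_0}\langle x_i,r\rangle=\frac{\langle u,r\rangle}{\sqrt s}.$$

**Lemma B.1.**

*(i) There is an axial set $\mathcal E$ such that a decoy $j$ is inactive if and only if $\varepsilon_j\in\mathcal E$. Moreover $|\widehat\beta_1^j|\le\sqrt{2/\psi}\,\operatorname{dist}(\varepsilon_j,\mathcal E)$.*

*(ii) If a decoy $j$ is inactive, then*
$$4\bar r\le\lambda-\sqrt{\psi-\rho^2}\,\varepsilon_{j,1}+\rho|\langle w,\varepsilon\rangle|+\rho^2b_+ .$$

*(iii) If $A\ge50\nu$, $b\le sA/8$ and $\bar r\le\lambda/2$, no relevant group is active.*

*Proof.* (i) Let $W=\operatorname{diag}(\sqrt{\psi-\rho^2},\sqrt\omega,\dots,\sqrt\omega)$, $h=\rho\langle v,r\rangle$ and $h'=W_{11}\theta+h/W_{11}$. For each decoy,
$$\mathbf X_j^\top r=W(\varepsilon_j+h'\mathbf e-W\widehat\beta^j).$$
By (A.3), $\widehat\beta^j$ is the group-Lasso for the single block $W$ and the data $\varepsilon_j+h'\mathbf e$. Hence $\|W\widehat\beta^j\|$ is the distance from $\varepsilon_j$ to $\mathcal E=\{z:\|W(z+h'\mathbf e)\|\le\lambda\}$. It remains to note that $W_{11}^2\ge\psi/2$.

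(ii) For an inactive decoy, $h\le\lambda-W_{11}\varepsilon_{j,1}$. On the other hand,
$$h=4\bar r+\rho\sqrt{1-\eta^2}\,\langle w,\varepsilon\rangle-\rho^2(1-\eta^2)\,b .$$

(iii) Put $A'=A-4b/s\ge A/2$ and $h_0=A'+\gamma\sum_{i\in K_0}\widehat\beta_1^i$. For $i\in K_0$,
$$\zeta_i:=\mathbf X_i^\top\varepsilon+h_0\mathbf e=\mathbf X_i^\top r+\operatorname{diag}(1+\gamma,1,\dots,1)\,\widehat\beta^i .$$
By (A.3), $(1+\gamma)\widehat\beta_1^i=\alpha_i\zeta_{i,1}$ with $\alpha_i\in[0,1)$. Since $k\gamma<1+\gamma$, the number $\alpha=\frac\gamma{1+\gamma}\sum_i\alpha_i$ lies in $[0,1)$. We obtain $(1-\alpha)h_0\ge A'-\nu$, so $h_0\ge24\nu$.

Suppose some relevant group is active. For every active $i\in K_0$, the vector $\mathbf X_i^\top r$ has norm $\lambda$. Its first coordinate is at least $23/(1+\gamma)\ge11$ times the norm of the others, so $\langle x_i,r\rangle\ge0.9\lambda$. Also $\lambda\le\|\zeta_i\|\le h_0+\nu$. For every inactive $i\in K_0$, we then have $\langle x_i,r\rangle\ge h_0-\nu\ge0.9\lambda$. Thus $\bar r\ge0.9\lambda$, a contradiction. ∎

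### B.3. Two estimates that are uniform along the path

**Lemma B.2.** *Let $C\sqrt{\log m}\le q\le m/8$, with $C$ large enough. With probability at least $0.95$, every axial set $\mathcal E$ that misses at most $q$ of the points $\varepsilon_j$ satisfies*
$$\sum_{j\in J}\operatorname{dist}(\varepsilon_j,\mathcal E)\le\frac{C_0\,q}{\sqrt{\log(m/q)}},$$
*where $C_0$ is a numerical constant.*

*Proof.* The map $P(z)=(z_1,\|(z_2,\dots,z_T)\|)$ is 1-Lipschitz. Let $\mathcal E^*$ be the section of $\mathcal E$ by the first coordinate plane, or $\mathcal E\times\mathbb R$ if $T=1$. Then $z\in\mathcal E$ if and only if $P(z)\in\mathcal E^*$, and $\operatorname{dist}(z,\mathcal E)\le\operatorname{dist}(P(z),\mathcal E^*)$.

With probability at least $0.98$, all the $P(\varepsilon_j)$ lie in the disk centered at their mean with radius $\varrho=C'\sqrt{\log m}$, where $C'\ge1$ is numerical. Intersecting $\mathcal E^*$ with this disk, we need only treat compact convex subsets $Q$ of the disk.

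By [9], the compact convex subsets of the unit disk have a Hausdorff $\delta$-net of log-cardinality at most $C\delta^{-1/2}$. Our sets $Q$ thus have a $(1/\varrho)$-net of log-cardinality at most $C\varrho$.

Fix $Q'$ in the net, and put $d_j=\operatorname{dist}(P(\varepsilon_j),Q')$ and $\pi=2q/m\le1/4$. Choose $\ell$ such that $\mathbb P(d_j>\ell)\le\pi\le\mathbb P(d_j\ge\ell)$. By Chernoff's bound, more than $q$ of the $d_j$ are at least $\ell$, except with probability $e^{-q/4}$.

Let $\vartheta\ge c\sqrt{\log(m/q)}$ be the upper $\pi$-quantile of $\mathcal N(0,1)$. Isoperimetry gives $\mathbb P(d_j>\ell+t)\le\pi e^{-\vartheta t}$, whence $\mathbb Ee^{\vartheta(d_j-\ell)_+/2}\le1+\pi$. Therefore $\sum_j(d_j-\ell)_+\le6q/\vartheta$, except with probability $e^{-q}$. By the lower bound on $q$, both properties hold on the whole net with probability at least $0.98$.

Now let $Q$ miss at most $q$ points, and let $Q'$ be its approximation in the net. Some point of $Q$ has $d_j\ge\ell$, so $\ell\le1/\varrho$. Each point outside $Q$ is then at distance at most $(d_j-\ell)_++2/\varrho$ from $Q$. The sum of these distances is at most $6q/\vartheta+2q/\varrho$. ∎

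**Lemma B.3.** *There are numerical constants $c_1\le1$ and $C_1$ with the following property. Suppose that $M\ge C$, that the background has at least $M/2$ groups, and that $1\le q\le(\ell_0\wedge\sqrt M)/C_1$. Then, with probability at least $0.95$, every $\lambda>0$ with $|\widehat K_\lambda|\le q$ satisfies $\lambda\ge c_1\sqrt L$.*

*Proof.* Let $(V_j)$ be one of the two background families, let $d$ be its block width, and put $D_d=d+\log M$. Split the background into $\lfloor C_1q\rfloor$ batches of at least $\sqrt M/4$ groups.

The maximum of $\|V_j^\top\varepsilon\|$ over a batch has variance at most one. Its mean is at least $\sqrt{d/2}$. It is also at least $c\sqrt{\log M}$, by Sudakov's inequality applied to the first columns, which are separated thanks to (5). So this mean is at least $4c_2\sqrt{D_d}$ for a numerical constant $c_2$.

By the Chebyshev and Markov inequalities, with probability at least $0.99$ the maximum exceeds $2c_2\sqrt{D_d}$ in at least half of the batches. Let $I$ contain one maximizer from each such batch. With probability at least $0.99$, we also have $\max_j\|V_j^\top\varepsilon\|\le4\sqrt{D_d}$.

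Suppose $|\widehat K_\lambda|\le q$, and let $g$ be the part of $\widehat f_\lambda$ carried by this family. By (A.3), $\langle g,r\rangle\ge0$. Using (5),
$$\|g\|^2\le\langle g,\varepsilon\rangle\le8\sqrt{qD_d}\,\|g\|.$$
For $C_1$ large enough, it follows that
$$\|V_I^\top r\|\ge\|V_I^\top\varepsilon\|-2\|g\|\ge2c_2\sqrt{|I|D_d}-16\sqrt{qD_d}\ge c_2\sqrt{|I|D_d}.$$
The first family thus gives $\lambda^2\ge c_2^2\psi(1+\log M)$. When $T\ge2$, the second gives $\lambda^2\ge c_2^2T/2$. Hence $\lambda^2\ge c_2^2L/3$. ∎

### B.4. Proof of Proposition 4.2

Note that $cs\phi\le m\le s\phi$. Put
$$B=m\theta+\frac{c_1\sqrt L}{2\rho^2},\qquad q'=c_3\,G(m,B\sqrt\psi),\qquad c_3=\frac18\wedge\frac1{3C_0}.$$
By homogeneity and monotonicity of $G$, we have $q\le q'\le m/8$ if $c_*$ is small. Also $q'\ge c\,(m\wedge s\sqrt{\log M})$. Under our assumptions, Lemmas B.2 and B.3 therefore apply to $q'$.

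Let $x=m^2/(B^2\psi)$. The inequality $\log(1+x)\le x/\sqrt{1+x}$ gives $m/q'\ge(1+x)^{1/4}$. Consequently,
$$\sqrt{2/\psi}\;\frac{C_0\,q'}{\sqrt{\log(m/q')}}\le2\sqrt2\,C_0c_3B\le B.\tag{B.1}$$

With probability at least $3/4$, the conclusions of both lemmas hold together with the following three events:

- $\nu\le4\sqrt L$;
- $\rho|\langle w,\varepsilon\rangle|\le c_1\sqrt L/2$;
- more than $m/8$ decoys have $\varepsilon_{j,1}\ge0$.

On this event, let $|\widehat K_\lambda|\le q'$. Lemma B.3 gives $\lambda\ge c_1\sqrt L$. Lemma B.1(i), Lemma B.2 and (B.1) give
$$b\le B-m\theta=\frac{c_1\sqrt L}{2\rho^2}\le\frac{sA}8 .$$
Some inactive decoy has $\varepsilon_{j,1}\ge0$, so Lemma B.1(ii) gives $4\bar r\le\lambda+c_1\sqrt L\le2\lambda$. By Lemma B.1(iii), no relevant group is active. ∎

## Appendix C. Proofs of the lower bounds

Let $(\widehat\lambda,S)$ minimize (1), and write $\widehat f=\widehat f_{\widehat\lambda}$. We compare with the zero estimator and the space $S_1$. Using (A.2) and $\|Y-\Pi_S\widehat f\|^2\ge\|Y\|^2-\|\Pi_SY\|^2$, we obtain
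$$\tfrac12\|\widehat f-\Pi_S\widehat f\|^2+1.1\operatorname{pen}_\Delta(S)\,\widehat\sigma_S^2\le\|\Pi_SY\|^2+CD\|Y\|^2/n.\tag{C.1}$$

If $S$ is generated by decoys and background groups only, it lies in the span of $v$ and of vectors orthogonal to both $u$ and $v$. In that case
$$\|\Pi_Su\|\le\eta.\tag{C.2}$$

### C.1. Proof of Proposition 3.1

Take $m=\lfloor\phi/(4\rho^2)\rfloor$. By Lemma 4.1 the design has the required parameters. Moreover $\kappa^2(K)\ge\kappa^2/2$ for every subset $K$ of the core. So $s(\beta_0)\le2s$ if $\theta=0$, and $s(\beta_0)\le4s\phi/\kappa^2$ otherwise. This proves the assertions about (H).

We first show that, for a small numerical constant $c_4$, the conditions
$$A\ge200\sqrt L,\qquad\|f-A\sqrt s\,u\|\le\eta A\sqrt s,\qquad sA^2\le c_4\,qD\tag{C.3}$$
imply $\|\widehat f-f\|^2\ge sA^2/4$ with probability at least $1/2$.

**A good event.** For a fixed $S\in\mathbb S$, the variables $\|\Pi_S\varepsilon\|^2$ and $\|Y-\Pi_SY\|^2$ are independent. They are respectively stochastically smaller than $U$ and larger than $V$ in (2). Hence
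$$\mathbb E\sum_{S\in\mathbb S}\big(\|\Pi_S\varepsilon\|^2-\operatorname{pen}_\Delta(S)\widehat\sigma_S^2\big)_+\le D,$$
and this sum is at most $10D$ with probability at least $0.9$.

The bound $\mathbb P(\chi^2_d\le td)\le(et)^{d/2}$ gives $\mathbb P(\widehat\sigma_S^2\le e^{-5})\le e^{-n}$. There are at most $M^N\le e^{n/3}$ spaces. Also, $\|f\|^2\le qD\le n$ by (C.3).

Thus, with probability at least $1/2$, the sum above is at most $10D$, all $\widehat\sigma_S^2$ exceed $e^{-5}$, $\|Y\|^2\le Cn$, and the conclusion of Proposition 4.2 holds. We work on this event. Since $\|\Pi_SY\|^2\le21\|\Pi_Sf\|^2+1.05\|\Pi_S\varepsilon\|^2$, inequality (C.1) gives
$$\tfrac12\|\widehat f-\Pi_S\widehat f\|^2+0.05e^{-5}\operatorname{pen}_\Delta(S)\le21\|\Pi_Sf\|^2+CD.\tag{C.4}$$

**Large supports are rejected.** Suppose that $S$ comes from an active set with more than $q$ groups. Any $\lfloor q\rfloor+1$ groups have linearly independent columns, so $\dim S>qT$ and $|S|>q$.

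If $|S|\le M/2$, then $\Delta(S)\ge\frac12q\log M$, because $q+1\le\sqrt M$. If $|S|>M/2$, then $\dim S\ge|S|\ge\frac12q\log M$. In both cases (A.2) gives $\operatorname{pen}_\Delta(S)\ge qD/3-C$.

The right-hand side of (C.4) is at most $23c_4qD+CD$. Since $q\ge c_*k/2$, this is a contradiction when $c_4$ is small and $k$ is large.

**Small supports miss the signal.** By Proposition 4.2, the active set generating $S$ contains no relevant group. Then (C.2) and (C.3) give $\|\Pi_Sf\|\le2\eta A\sqrt s$. Since $sA^2\ge kD$ and $k$ is large, (C.4) gives $\|\widehat f-\Pi_S\widehat f\|\le14\eta A\sqrt s$. Projecting onto $S^\perp$,
$$\|\widehat f-f\|\ge\|f\|-\|\Pi_Sf\|-\|\widehat f-\Pi_S\widehat f\|\ge(1-17\eta)A\sqrt s\ge\tfrac12A\sqrt s .$$

**Part (a).** Take $\theta=0$, so that $q=c_*s\Gamma_1$, and take $A^2=c_4c_*\Gamma_1D$. By (A.5), $A^2\ge cL\,\big((\phi/\psi)\wedge\sqrt{\log M}\big)$. Our assumptions make both $\phi/\psi$ and $M$ large, so (C.3) holds.

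**Part (b).** Let $\beta$ be supported on $K_0$ with $\mathbf X\beta=A\sqrt s\,u$. Take
$$A=a\sqrt{D\Gamma_2}\quad\text{with }0<a\le1,\qquad m\theta=\frac{\eta^2sA}{4\sqrt{2R}}.$$
Since $\rho^2m\ge\psi$,
$$\|\mathbf X(\beta-\beta_0)\|^2\le\theta^2(m\psi+\rho^2m^2)\le2\rho^2m^2\theta^2=\eta^2sA^2/R .$$
By homogeneity and (A.5),
$$q\ge c_*s\,G\big(\phi,\sqrt\psi\,m\theta/s\big)\ge c\,aR^{-1/2}s\Gamma_2 .$$
The last condition in (C.3) therefore holds for $a=c'R^{-1/2}$, with $c'$ a small numerical constant. Then $A^2\ge cL\big((\phi/\psi)\wedge D\big)/R$, so the first condition holds too. Finally,
$$sA^2/4\ge R\|\mathbf X(\beta-\beta_0)\|^2+sA^2/8,$$
which is the announced bound. ∎

### C.2. Proof of Proposition 3.2

Take $\psi=1$, $\theta=0$ and $m=N+1$. Lemma 4.1 applies and gives $\phi_*\le CN/s$.

Put $a=3+6\rho^2m$. Consider the event where $|\langle w,\varepsilon\rangle|\le1$, $\|\varepsilon_j-a\mathbf e\|\le1$ for all decoys, and $\|\varepsilon\|\le H$. For a large fixed $H$, its probability is positive and does not depend on $A$.

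On this event, suppose that some decoy is inactive at $\lambda$. All the $\varepsilon_j$ are then within distance 2 of $\mathcal E$, so $b\le3m$. Lemma B.1(ii) gives
$$4\bar r\le\lambda-\tfrac12(a-1)+1+3\rho^2m=\lambda.$$
For large $A$, Lemma B.1(iii) shows that no relevant group is active.

If instead all decoys are active, the active groups span a space of dimension larger than $NT$, which is not in $\mathbb S$. So (C.2) holds for every $S\in\widehat{\mathbb S}$.

Since $D/n\le1/N$ is small, (C.1) gives $\|\widehat f-\Pi_S\widehat f\|\le A\sqrt s/4$ for large $A$. Hence $\|\widehat f-f\|^2\ge sA^2/4$ on the event. We conclude by letting $A\to\infty$. ∎

### C.3. Proof of Proposition 3.3

Use the core alone, with $\psi=1$, $\theta=0$, $m=\lfloor\phi/(4\rho^2)\rfloor$ and $M=k+m$. Lemma 4.1 gives the spectrum.

With probability at least $1/2$, the following hold simultaneously: the points $P(\varepsilon_j)$ lie in the disk of radius $\varrho$ from the proof of Lemma B.2; $|\langle w,\varepsilon\rangle|\le\varrho$; $\nu\le4\sqrt D$; and the least-squares estimator has all groups active and loss at least $MT/2$. We work on this event.

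Put $\bar\lambda=\sqrt{MT}+4\sqrt D$. From $\mathbf X^\top\mathbf X(\widehat\beta_\lambda-\beta_0)=\mathbf X^\top(\varepsilon-r)$, we get
$$\|\widehat\beta_\lambda-\beta_0\|\le2\sqrt M(\nu+\lambda)/\kappa^2 .$$
For large $A$, all relevant groups are therefore active on $(0,\bar\lambda]$.

Suppose that a decoy $j$ is inactive at such a $\lambda$. The last $T-1$ coordinates of $\varepsilon_j$ then have norm at most $\lambda$, so $\lambda\ge\sqrt T/2$. Every $\varepsilon_l$ is within $2\varrho$ of $\mathcal E$, so $b\le3m\varrho$. Lemma B.1(ii) and the assumption $\phi^2\log(s\phi)\le cT$ give
$$4\bar r\le\lambda+(2+\phi)\varrho\le2\lambda .$$
For large $A$ this contradicts Lemma B.1(iii).

All groups are thus active on $[0,\bar\lambda]$. On this interval the residual sum of squares has its unique minimum at zero. A support criterion must therefore select $\lambda=0$ or some $\lambda>\bar\lambda$.

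In the first case the loss is at least $MT/2$. In the second case, either $\widehat f_\lambda=0$ and the loss is $sA^2\ge MT$, or some group is active and $\|\widehat f_\lambda-f\|\ge\lambda-\nu\ge\sqrt{MT}$. Since $M\ge cs\phi$ and $D\le2T$, the result follows. ∎
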